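# Uplift regression with Gaussian predictors is ordinary regression with about p fewer observations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Uplift regression estimates how the effect of an action depends on $p$ predictors, using an experiment in which each of $n$ individuals reveals only one of two possible responses. We determine how much information is lost in this way. We assume Gaussian predictors with unknown covariance, an unrestricted linear baseline, and Gaussian errors whose standard deviations $\sigma^T,\sigma^C$ have a known ratio. We also need $r=\min(p,n-p)$ to exceed a large multiple of $\log^2n$. Let the group sizes exceed $p$, or fall short of it, in proportion to $\sigma^T$ and $\sigma^C$. We prove that the experiment then lies between two ordinary regression experiments, in which the uplift of $n-p-k$ and of $n-p+k$ individuals is observed directly with noise level $\sigma^T+\sigma^C$. Here $k=O((r\log n)^{2/3})$. The comparison holds in finite samples, up to a negligible error, for every bounded loss and every structural assumption on the uplift. An explicit rotation of the data converts the uplift problem into the ordinary one. When the error variances are known, no other choice of group sizes gains more than $2k$ observations. As an application we find the sharp minimax constant for a sparse uplift with uncorrelated predictors, including sample sizes at which the double model does not exist.

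**Keywords** Uplift modeling · Linear regression · Comparison of experiments · Random matrices

## 1 Introduction

A company that sends out discount codes wants to know how much more each customer spends because of the code. If it could see every customer's spending both with and without the code, it would subtract the two amounts and run a regression. It would then have the whole theory of regularization, variable selection and testing at its disposal. Instead it sees one amount per customer, and each amount contains a baseline of no interest.

More formally, the responses in the treatment and control groups have means $x\beta^T$ and $x\beta^C$, and the object of interest is $\beta^U=\beta^T-\beta^C$. Rudaś and Jaroszewicz (2018) compared three estimators of $\beta^U$: the double model, regression on a transformed target, and a corrected version of the latter. Their asymptotic theory keeps $p$ fixed, whereas the largest gains in their simulations occur when $n$ is a small multiple of $p$. They left the choice of optimal regularization open.

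Behind these comparisons is a more basic question. Can an uplift data set be turned into an ordinary regression data set, and what is the smallest price of doing so? An answer would settle the choice of estimator for all structural assumptions at once.

This paper gives the answer for Gaussian predictors and errors, with an unrestricted baseline and $p<n$. The contributions are as follows. First, for suitable group sizes we construct a transformation that removes the baseline and returns $n-p-k$ independent Gaussian regression observations with coefficient vector $\beta^U$ (Theorem 1). Second, we prove a converse: from $n-p+k$ such observations one can simulate the uplift experiment with a diffuse baseline (Theorem 2). Third, we show that for known variances the converse holds for all group sizes, so a single allocation rule is nearly optimal for every decision problem about the uplift. The slack $k$ is of smaller order than both $p$ and $n-p$ whenever these grow faster than $\log^2n$.

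### 1.1 Literature overview

Shrinkage estimators and regularized interaction models for uplift regression were studied by Rudaś and Jaroszewicz (2019, 2023). High-dimensional adjustment, minimax theory and design have mostly been developed for the average effect (Wager et al. 2016; Sudijono et al. 2026; Cytrynbaum 2026).

The closest statistical work is that of Gao and Wang (2022), who test whether two regression vectors are equal. Their *complementary sketching* projects out the common part of the two vectors and leaves $n-p$ equations for the difference. Our first step is a weighted form of this projection. They also use the matrix beta distribution, identify an effective sample size proportional to $n-p$, and prove rate optimality of two tests. The projected predictors are not Gaussian, however, so results for Gaussian designs do not apply to them directly. Cho et al. (2025) estimate sparse differences between dense vectors, with guarantees that depend on the size of those vectors.

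The closest probabilistic result is due to Lodhia (2021), who found the limiting spectrum of the harmonic mean of equally sized Wishart matrices. It is a rescaled Marchenko–Pastur law, which reflects a convolution property of the free gamma laws (Bożejko and Bryc 2006). For equal groups with $n>2p$, this is essentially the identity of limiting spectra that we use. To our knowledge, the finite-sample equivalence of experiments and the optimality of the allocation are new.

The proofs use the limit law of Wachter (1980), the converse of the interlacing theorem (Fan and Pall 1957), and Gordon's (1985) inequality. They also use the logarithmic energy method for eigenvalue concentration (Ben Arous and Guionnet 1997; Maïda and Maurel-Segala 2014). Reductions between statistical problems by random rotations appear in Brennan and Bresler (2019).

### 1.2 Notation and assumptions

Superscripts $T$ and $C$ refer to the treatment and control groups, and a prime denotes transposition. The rows of $X\in\mathbb R^{n\times p}$, with $p<n$, are independent $\mathcal N(0,\Sigma)$ vectors, where $\Sigma$ is positive definite and unknown. The responses are

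$$y^T=X^T\beta^T+\varepsilon^T,\qquad y^C=X^C\beta^C+\varepsilon^C. \tag{1}$$

The errors are independent of each other and of $X$. Unless stated otherwise they are centered Gaussian with standard deviations $\sigma^T,\sigma^C>0$. Put

$$\sigma=\sigma^T+\sigma^C,\qquad w=\sigma^T/\sigma,\qquad r=\min(p,n-p).$$

We assume that $w$ is known, as it is when the variances are equal. The scale $\sigma$ may be unknown. No restriction is placed on the baseline $\beta^C$. We call (1) the *uplift experiment*.

The letters $c,K$ denote positive constants that depend only on $w$ and may change from line to line. The *compression* of a symmetric matrix $A$ to a subspace is $\Gamma'A\Gamma$, where the columns of $\Gamma$ form an orthonormal basis of the subspace. The hat matrix of $X$ is denoted by $\Pi$.

#### 1.2.1 Randomization

We use complete randomization, with fixed group sizes $n^T+n^C=n$ and an assignment independent of the predictors. The allocation is called *matched* if $n^T$ is an integer nearest to

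$$a^*=p+w(n-2p). \tag{2}$$

Thus $n^T-p$ and $n^C-p$ are in the ratio $\sigma^T:\sigma^C$, up to rounding. This is the allocation of Neyman (1934), applied after setting aside $p$ individuals in each group. The number $a^*$ always lies between $p$ and $n-p$. For equal variances the rule simply asks for equal groups.

## 2 Analysis of the transformed target

We first define the experiment that an analyst would like to have.

**Definition 1** In the *direct experiment* $\mathcal D(m)$ one observes $n$ independent rows $x_i\sim\mathcal N(0,\Sigma)$. For $i\le m$ one also observes $x_i\beta^U+\sigma\epsilon_i$, with independent standard normal $\epsilon_i$.

This amounts to seeing the individual differences $y_i^T-y_i^C$ for $m$ individuals whose two errors are perfectly negatively correlated. The remaining rows only carry information about $\Sigma$.

### 2.1 Removing the baseline

Let $S$ be the diagonal matrix with entries $1/w$ for treated individuals and $-1/(1-w)$ for controls. Then $\tilde y=Sy$ is the transformed target of Rudaś and Jaroszewicz (2018), with $w$ in place of the treated fraction. With $\mu=(1-w)\beta^T+w\beta^C$, model (1) becomes

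$$\tilde y=X\beta^U+SX\mu+e, \tag{3}$$

where the entries of $e$ are independent with variance $\sigma^2$.

This is a direct regression with a nuisance term in the column space of $SX$. Let $P$ be the projection onto the orthogonal complement of that space. Then $P\tilde y=PX\beta^U+Pe$ is free of the baseline and has $n-p$ degrees of freedom. If $P$ were independent of $X$, this would be $\mathcal D(n-p)$. The difficulty is that $P$ is a function of $X$.

### 2.2 The existing estimators

Two calculations suggest that the dependence may be harmless. The first concerns the double model. Its covariance matrix is

$$\Big(\frac{(\sigma^T)^2}{n^T-p-1}+\frac{(\sigma^C)^2}{n^C-p-1}\Big)\Sigma^{-1}$$

(Rudaś and Jaroszewicz 2018, Theorem 2). Under matched allocation with $n-2p$ large, this is close to $\sigma^2\Sigma^{-1}/(n-2p)$. So is the covariance of least squares in $\mathcal D(n-p)$.

The second concerns the corrected estimator. For $w=1/2$ and equal groups it can be written as $\hat\beta^U_c=(X'X)^{-1}X'P\tilde y$.

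**Observation 1** For $w=1/2$ and $n^T=n^C$,

$$\mathrm E\,\hat\beta_c^U=\frac{n(n-p)}{(n-1)(n+2)}\,\beta^U .$$

The estimator therefore shrinks by about $(n-p)/n$, as if it normalized $n-p$ observations by the Gram matrix of all $n$. In particular, the unbiasedness asserted in part 2 of Theorem 4 of that paper does not hold. The bias is negligible in their fixed-$p$ limit.

All proofs are given in the Appendix.

## 3 The rotated uplift transformation

We now discard $k$ further degrees of freedom, chosen so that the remaining predictors are exactly Gaussian. From here on $k$ is any integer with

$$K_0(r\log n)^{2/3}\le k\le r/2,\qquad\text{and}\qquad \delta=K_0\exp(-c_0k^2/r). \tag{4}$$

The constants $K_0$ (large) and $c_0$ (small) depend only on $w$. Such a $k$ exists once $r\ge K\log^2n$, and $\delta$ then decays faster than any power of $n$.

**Definition 2** Let $m=n-p-k$. The *rotated uplift transformation* has four steps.

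1. Compute the eigenvalues $\lambda_1\ge\dots\ge\lambda_{n-p}$ of the compression of $\Pi$ to the range of $P$.
2. Simulate an independent standard Gaussian $n\times p$ matrix. Let $\kappa_1\ge\dots\ge\kappa_m$ be the eigenvalues of the upper left $m\times m$ block of its hat matrix.
3. If $\lambda_i\ge\kappa_i\ge\lambda_{i+k}$ for all $i\le m$, choose an $m$-dimensional subspace $E$ of the range of $P$ on which the compression of $\Pi$ has eigenvalues $\kappa$. Otherwise declare failure, and choose any $m$-dimensional subspace with these eigenvalues.
4. Draw $O$ uniformly among the orthogonal matrices whose first $m$ rows span $E$. Return $OX$ and the first $m$ entries of $O\tilde y$.

The choices in step 3 use only the column space of $X$, the assignment and the simulated matrix. They can be made explicitly with $O(k)$ symmetric eigendecompositions (see the Appendix). The transformation does not use $\Sigma$ or $\sigma$.

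**Theorem 1** *Assume (4) and matched allocation. Then*

1. *the rows of $OX$ are independent $\mathcal N(0,\Sigma)$ vectors,*
2. *failure has probability at most $\delta$, and otherwise the first $m$ rows of $OSX$ vanish,*
3. *for all $\beta^T,\beta^C,\Sigma,\sigma$, the law of the output is within total variation distance $\delta$ of $\mathcal D(n-p-k)$.*

Parts 1 and 2 do not involve the errors. If the errors are not Gaussian, the baseline is still removed. The output errors then have mean zero and covariance $\sigma^2I$ given $X$ and $O$.

The next theorem shows that almost nothing has been lost.

**Theorem 2** *Assume (4), and assume one of the following:*

1. *the allocation is matched, or*
2. *the allocation is arbitrary and $\sigma$ is known.*

*Then for every $L>0$ there is a randomized map from the data of $\mathcal D(n-p+k)$ to two-group data sets, which uses no unknown parameter and has the following property. For all $\beta^U,\Sigma,\sigma$, compare its output with the uplift experiment in which $\mu\sim\mathcal N(0,L^2I)$. The total variation distance between the two laws has limit superior at most $\delta$ as $L\to\infty$.*

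The intuition is as follows. By rotational symmetry, the dependence between $P$ and $X$ matters only through the principal angles between the column spaces of $X$ and $SX$. These are the image, under a two-to-one map, of the angles between the column space of $X$ and the treated coordinates. Under allocation (2), their limiting distribution is exactly that of two independent subspaces. Under any other allocation the two spaces are closer together at every quantile, and the baseline hides more of the uplift. The $k$ spare dimensions absorb the random fluctuations of the angles.

## 4 Consequences for regularized estimation

Let $\Theta$ be any set of triples $\vartheta=(\beta^U,\Sigma,\sigma)$. Consider a loss that depends on $\vartheta$ and an action, and takes values in $[0,1]$. Assume that it is lower semicontinuous on a compact metric space of actions.

Let $\mathcal R_{\mathcal D}(m)$ be the minimax risk over $\Theta$ in $\mathcal D(m)$. Let $\mathcal R_U$ be the minimax risk in the uplift experiment, with the supremum also taken over all baselines.

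**Corollary 1** *Assume (4). Under matched allocation,*

$$\mathcal R_{\mathcal D}(n-p+k)-\delta\ \le\ \mathcal R_U\ \le\ \mathcal R_{\mathcal D}(n-p-k)+\delta .$$

*If $\sigma$ is known, the left inequality holds for every allocation. The same statements hold when the supremum over $\Theta$ is replaced by an average under any prior.*

Hence a good method for ordinary regression, applied after Definition 2, is a good method for uplift regression. Conversely, lower bounds for ordinary regression are lower bounds for uplift regression. The matched allocation does not depend on $\Theta$ or on the loss.

Here is one explicit consequence.

**Corollary 2** *Let $\Sigma=I$, let $\sigma^T,\sigma^C$ be known with $w$ fixed, and let $\beta^U$ have at most $s$ nonzero entries. Suppose that $r/\log^2n\to\infty$, $s/p\to0$ and $s\log p/(n-p)\to0$. Put*

$$v_n=\frac{2(\sigma^T+\sigma^C)^2\,s\log(p/s)}{n-p}.$$

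*For every $\eta>0$:*

1. *under matched allocation, suitably tuned SLOPE applied to the rotated data satisfies $\sup\Pr(\|\hat\beta-\beta^U\|^2>(1+\eta)v_n)\to0$,*
2. *under any allocation, every estimator satisfies $\sup\Pr(\|\hat\beta-\beta^U\|^2>(1-\eta)v_n)\to1$.*

*The suprema are over all $s$-sparse $\beta^U$ and all $\beta^C\in\mathbb R^p$.*

This includes $p<n<2p$, where neither matched group can fit its own model.

Other results transfer in the same way, under their own assumptions and provided they are insensitive to a change of $o(n-p)$ in the sample size. Examples are the exact Lasso risk (Bayati and Montanari 2012), Bayes-optimal errors for product priors (Barbier et al. 2019), and detection boundaries (Ingster et al. 2010). In each case the sample size becomes $n-p$ and the noise level becomes $\sigma^T+\sigma^C$.

## 5 Conclusions, limitations and future research

Under the assumptions of this paper, an unknown baseline costs $p\pm k$ observations, whatever one wants to learn about the uplift. The search for optimal regularization in uplift regression thus reduces to the same search in ordinary regression.

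The proof relies on the rotational symmetry of Gaussian predictors. It needs a known ratio of error variances and $r\ge K\log^2n$. The lower bounds concern an unrestricted baseline and assignments independent of the predictors. Prior knowledge about the baseline, or a design that uses the predictors, may lower the cost. For unmatched groups we prove only the converse. We do not know the smallest possible order of $k$.

## Appendix: Proofs

We condition on the assignment throughout. Write $X=QR$ with $R=(X'X)^{1/2}$. The law of $X$ is invariant under left rotations, so $Q$ is uniform among $n\times p$ matrices with orthonormal columns and is independent of $R$. Its column space $V$ is a uniform $p$-dimensional subspace.

The *spectrum* of a subspace $E$ is the list of eigenvalues of the compression of $\Pi$ to $E$. For $0<\theta<\pi/2$, let $N_E(\theta)$ count those that exceed $\sin^2\theta$. For a fixed subspace of dimension $a$ we write $N_a$.

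The spectrum of such a fixed subspace consists of $(a+p-n)_+$ ones, of $q=\min(a,p,n-a,n-p)$ values $\sin^2\theta_i\in(0,1)$, and of zeros. We call the $\theta_i$ the *nontrivial angles*. With $d_1=|a-p|$ and $d_2=|n-a-p|$, their joint density is proportional to

$$\prod_{i<j}|\sin^2\theta_i-\sin^2\theta_j|\ \prod_i\sin^{d_1}\theta_i\,\cos^{d_2}\theta_i \tag{5}$$

(Muirhead 2005, Section 3.3). For real $a\in[0,n]$ define Wachter's density and its counting function by

$$\rho_a(\theta)=\frac1\pi\sqrt{\Big(n^2-\frac{(a-p)^2}{\sin^2\theta}-\frac{(n-a-p)^2}{\cos^2\theta}\Big)_+},\qquad F_a(\theta)=(a+p-n)_++\int_\theta^{\pi/2}\rho_a .$$

For $0<a<n$ put $\alpha_a=\arcsin\sqrt{a/n}$ and

$$H_a(\theta)=\frac{(a-p)\cot\theta+(n-a-p)\tan\theta}{2\sqrt{a(n-a)}}=\frac{\cos2\alpha_p-\cos2\theta\cos2\alpha_a}{\sin2\theta\,\sin2\alpha_a}.$$

The expression under the root in $\rho_a$ equals $4a(n-a)(1-H_a^2)$. Moreover,

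$$\frac{1-H_a}2=\frac{\sin(\theta+\alpha_p-\alpha_a)\sin(\alpha_p+\alpha_a-\theta)}{\sin2\theta\,\sin2\alpha_a},\qquad \frac{1+H_a}2=\frac{\sin(\theta-\alpha_p+\alpha_a)\sin(\theta+\alpha_p+\alpha_a)}{\sin2\theta\,\sin2\alpha_a}. \tag{6}$$

Hence the support of $\rho_a$ is

$$I_a=\big[\,|\alpha_a-\alpha_p|,\ \min(\alpha_a+\alpha_p,\ \pi-\alpha_a-\alpha_p)\,\big].$$

The first two lemmas control the fluctuations of the angles.

**Lemma 1** *For every integer $0\le a\le n$, with probability at least $1-n^{-r}$,*

$$\sup_\theta|N_a(\theta)-F_a(\theta)|\le K\sqrt r\log n.$$

*Proof* The case $q=0$ is trivial, so let $1\le q\le r$. Note that $n=2q+d_1+d_2$. Use the variable $b=\sin^2\theta$, and let $b_-\le b_+$ be the roots of $n^2b(1-b)-d_1^2(1-b)-d_2^2b$. The function

$$-\frac{d_1}{2z}+\frac{d_2}{2(1-z)}+\frac{n\sqrt{(z-b_-)(z-b_+)}}{2z(z-1)} \tag{7}$$

is analytic off $[b_-,b_+]$, because the poles cancel. It behaves like $q/z$ at infinity, and its jump across the cut gives the density $\rho_a$ in the variable $b$. It is therefore the Stieltjes transform of that density, which has mass $q$.

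Put

$$\Lambda(\theta,\phi)=\log|2(\cos2\theta-\cos2\phi)|,\qquad W(\theta)=d_1\log\sin\theta+d_2\log\cos\theta,$$

and $U(\theta)=\int\Lambda(\theta,\phi)\rho_a(\phi)\,d\phi+W(\theta)$. The derivative of $U$ in $b$ is the real part of the last term of (7). It is positive to the left of $b_-$, zero on $(b_-,b_+)$, and negative to the right of $b_+$. So $U\le\ell$ for a constant $\ell$, with equality on $I_a$.

Let $\tau=e^{-1/n}$ and

$$\Lambda_\tau(\theta,\phi)=\log|1-\tau e^{2i(\theta+\phi)}|+\log|1-\tau e^{2i(\theta-\phi)}|=-\sum_{j\ge1}\frac{2\tau^j}{j}\cos2j\theta\,\cos2j\phi .$$

The same formula with $\tau=1$ gives $\Lambda$. Since $|1-\tau e^{ix}|^2\ge\tau|1-e^{ix}|^2$, we have $\Lambda\le\Lambda_\tau+1/n$. Both kernels integrate to zero over $\phi\in(0,\pi/2)$, so $\int|\Lambda_\tau-\Lambda|\,d\phi\le\pi/n$. As $\rho_a\le n/\pi$, this gives $|\int(\Lambda_\tau-\Lambda)\rho_a\,d\phi|\le1$. Also $\Lambda_\tau(\theta,\theta)\ge-2\log(2n)$.

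The density (5) is proportional to $e^{\mathcal H}$, where $\mathcal H=\frac12\sum_{i\ne j}\Lambda(\theta_i,\theta_j)+\sum_iW(\theta_i)$. Let $\nu$ be the counting measure of the angles minus $\rho_a$, and set

$$\nu_j=\int\cos2j\theta\,d\nu,\qquad \mathcal E=\sum_{j\ge1}\frac{\tau^j\nu_j^2}{j},\qquad \mathcal H_0=q\ell-\tfrac12\iint\Lambda\,\rho_a\rho_a .$$

Replace $\Lambda$ by $\Lambda_\tau$, add the diagonal terms, and expand the counting measure as $\nu+\rho_a$. The estimates above give

$$\mathcal H\le-\mathcal E+\sum_iU(\theta_i)-\tfrac12\iint\Lambda\,\rho_a\rho_a+Kq\log n\le\mathcal H_0-\mathcal E+Kq\log n .$$

Jensen's inequality for the product density $(\rho_a/q)^{\otimes q}$, together with $\Lambda\le\log4$, gives

$$\log\int e^{\mathcal H}\ \ge\ \mathcal H_0-\frac1{2q}\iint\Lambda\,\rho_a\rho_a-q\log n\ \ge\ \mathcal H_0-Kq\log n .$$

Hence $\mathcal E\le Kr\log n$ with probability at least $1-n^{-r}$.

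Finally, the indicator of an arc lies between two trigonometric polynomials of degree $n$, with $L^1$ error $O(1/n)$ and $j$th coefficients $O(1/j)$ (Montgomery 1994, Chapter 1). Apply this to symmetric arcs in the variable $2\theta$, and use $\rho_a\le n/\pi$. We obtain

$$\sup_\theta|N_a-F_a|\le K\Big(1+\sum_{j\le n}\frac{|\nu_j|}j\Big)\le K\big(1+\sqrt{\mathcal E\log n}\big).\qquad\square$$

**Lemma 2** *For integer $0<a<n$ and $\eta>0$, all nontrivial angles lie within $\eta$ of $I_a$ with probability at least $1-Ke^{-cn\eta^2}$.*

*Proof* Both (5) and $I_a$ are unchanged when $(a,p)$ is replaced by $(p,a)$ or by $(n-a,n-p)$. So we may assume $p\le a\le n-p$. Replacing $a$ by $n-a$ reflects the angles about $\pi/4$, so it suffices to treat the upper endpoint $\alpha_a+\alpha_p$.

Let $\theta=\alpha_a+\alpha_p+\eta<\pi/2$. Let $G$ be a standard Gaussian $n\times p$ matrix, with blocks $G_1,G_2$ of $a$ and $n-a$ rows. Some angle exceeds $\theta$ exactly when $Y>0$, where

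$$Y=\max_{\|v\|=1}\big(\cos\theta\,\|G_1v\|-\sin\theta\,\|G_2v\|\big)=\max_{v,u_1}\min_{u_2}\ u'Gv .$$

Here $v,u_1,u_2$ are unit vectors and $u=(\cos\theta\,u_1,\sin\theta\,u_2)$.

Compare $u'Gv$ with $g'u+h'v$, for independent standard normal vectors $g,h$. The mean squared increments of the second process exceed those of the first by $2(1-u'\bar u)(1-v'\bar v)\ge0$, with equality when $v=\bar v$. By Gordon's (1985) inequality, the second process has the larger expected max–min. Thus

$$\mathrm E\,Y\le\cos\theta\sqrt a-\sin\theta\sqrt{n-a}+\sqrt p+1=1-\sqrt n\,\big(\sin(\alpha_p+\eta)-\sin\alpha_p\big)\le1-\tfrac12\eta\sqrt n .$$

The last step uses $\alpha_p+\eta/2\le\theta/2<\pi/4$. Since $Y$ is 1-Lipschitz in $G$, Gaussian concentration completes the proof. $\square$

We next compute the spectrum of $SV$. Let $Q^T$ consist of the treated rows of $Q$. Write the $p$ eigenvalues of $Q^{T\prime}Q^T$ as $b=\sin^2\theta$, so that their counting function is $N_{n^T}$. The matrices $Q'SQ$ and $Q'S^2Q$ are diagonal in the same eigenbasis. The spectrum of $SV$ therefore consists of the numbers

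$$\frac{\big(b/w-(1-b)/(1-w)\big)^2}{b/w^2+(1-b)/(1-w)^2}=\sin^2\phi,\qquad\text{where}\quad\tan\phi=|(1-w)\tan\theta-w\cot\theta| . \tag{8}$$

Eigenvalues $b\in\{0,1\}$ are sent to $1$.

For $0<\phi<\pi/2$, let $\theta_-(\phi)<\theta_+(\phi)$ be the two solutions of (8), and let $t_\pm=\tan\theta_\pm$. The numbers $t_+$ and $-t_-$ are the roots of $(1-w)t^2-t\tan\phi-w$. Hence

$$t_+t_-=\frac w{1-w},\qquad\theta_+-\theta_-=\phi,\qquad\cos(\theta_++\theta_-)=(1-2w)\cos\phi . \tag{9}$$

The middle identity is the classical measure-preserving property of Boole's transformation. The last identity shows that $\theta_++\theta_-$ has derivative at most $|1-2w|$ in absolute value. So $\theta_+$ increases, and $\theta_-$ decreases, at rate at least $\min(w,1-w)$.

By (8), $N_{SV}(\phi)$ equals $p$ minus the number of angles in $[\theta_-,\theta_+]$. Its deterministic counterpart at $n^T=a$ is

$$J_a(\phi)=p-F_a(\theta_-)+F_a(\theta_+).$$

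**Lemma 3** *Assume (4) and put $\Delta=\alpha_p-\alpha_{p-k}$. For $0<\phi<\pi/2$:*

1. *$J_{a^*}=F_p$, and $F_p\le J_a\le F_p+|a-a^*|$ for all $a\in[0,n]$,*
2. *$F_p(\phi)-F_{p-k}(\phi)\ge ck^{3/2}r^{-1/2}$ if $\phi\le2\alpha_p-3\Delta/4$,*
3. *$F_p(\phi)-F_{p-k}(\phi)\le k-ck^{3/2}r^{-1/2}$ if $3\Delta/4\le\phi\le\pi-2\alpha_p+\Delta/8$.*

*Proof* Let $\gamma_a(\theta)\in[0,\pi]$ be the arccosine of $H_a(\theta)$, after clipping $H_a$ to $[-1,1]$. For $a\notin\{p,n-p\}$ and $\theta$ inside $I_a$, direct differentiation gives

$$\pi\,\partial_a\rho_a=\frac{-(a-p)/\sin^2\theta+(n-a-p)/\cos^2\theta}{2\sqrt{a(n-a)}\sqrt{1-H_a^2}}=-\partial_\theta\gamma_a .$$

The density vanishes at the endpoints of $I_a$, and $\gamma_a$ is locally constant outside it. As $\theta\to\pi/2$, $\gamma_a$ tends to $\pi$ if $a+p>n$ and to $0$ otherwise. Integrating over $\theta$ therefore yields

$$\partial_aF_a(\theta)=\gamma_a(\theta)/\pi . \tag{10}$$

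Also, $F_a$ is continuous in $a$.

*Part 1.* We have $a^*-p=w(n-2p)$ and $n-a^*-p=(1-w)(n-2p)$. At $\theta=\theta_\pm(\phi)$,

$$\frac{w^2}{\sin^2\theta}+\frac{(1-w)^2}{\cos^2\theta}=1+\big((1-w)\tan\theta-w\cot\theta\big)^2=\frac1{\cos^2\phi}.$$

It follows that

$$\rho_{a^*}(\theta_\pm(\phi))=\rho_p(\phi). \tag{11}$$

Since $\theta_+-\theta_-=\phi$, the functions $J_{a^*}$ and $F_p$ have the same derivative. Both tend to $p$ as $\phi\to0$, so they are equal.

By (10), $\partial_aJ_a=(\gamma_a(\theta_+)-\gamma_a(\theta_-))/\pi\in[-1,1]$. By (9),

$$H_a(\theta_+)-H_a(\theta_-)=\frac{(t_+-t_-)(a^*-a)}{2w\sqrt{a(n-a)}} .$$

Thus $J_a$ is nonincreasing in $a$ for $a<a^*$ and nondecreasing for $a>a^*$. This proves part 1.

*Parts 2 and 3.* For $a\in[p-k,p]$, the ratio $a(n-a)/(p(n-p))$ lies in $[1/2,3/2]$. Since $d\alpha_a/da=1/(2\sqrt{a(n-a)})$, we get

$$ck/\sqrt{rn}\le\Delta\le\tfrac12\min(\alpha_p,\pi/2-\alpha_p),\qquad\sin2\alpha_a\le K\sqrt{r/n}. \tag{12}$$

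Consider those $a$ for which $x=\alpha_p-\alpha_a$ lies in $[\Delta/4,\Delta/2]$. They form an interval of length at least $ck$.

In the range of part 2, we have $\sin(\phi+x)\ge c\sin2\phi$ and $2\alpha_p-x-\phi\in[\Delta/4,\pi-\Delta]$. Then (6) and (12) give $1-H_a(\phi)\ge ck/r$. Hence $\gamma_a(\phi)\ge c\sqrt{k/r}$.

In the range of part 3, we have $\phi-x\ge\phi/3$, so $\sin(\phi-x)\ge c\sin2\phi$. Also $\phi+2\alpha_p-x\in[\Delta/4,\pi-\Delta/8]$. This gives $1+H_a(\phi)\ge ck/r$, and hence $\pi-\gamma_a(\phi)\ge c\sqrt{k/r}$.

Integrating (10) over $a\in[p-k,p]$ proves both claims. $\square$

**Lemma 4** *Assume (4), and let $N_{p-k}$ be computed from an independent copy of $V$. With probability at least $1-\delta$:*

1. *$N_{p-k}\le N_{SV}$ everywhere, whatever the allocation,*
2. *if the allocation is matched, also $N_{SV}\le N_{p-k}+k$ everywhere.*

*Proof* Apply Lemmas 1 and 2 with $a=p-k$ and with $a=n^T$. Lemma 2 is needed for $n^T$ only in the matched case. Take $\eta=c_1\Delta$ for a small constant $c_1$. By (12), the exceptional probability is at most $2n^{-r}+Ke^{-ck^2/r}\le\delta$.

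Outside the exceptional event,

$$|N_{p-k}-F_{p-k}|\le d,\qquad|N_{SV}-J_{n^T}|\le2d,\qquad\text{where } d=K\sqrt r\log n.$$

If $K_0$ in (4) is large enough, the margin $ck^{3/2}r^{-1/2}$ of Lemma 3 exceeds $3d+1$.

*Part 1.* For $\phi\le2\alpha_p-3\Delta/4$, use parts 1 and 2 of Lemma 3. A larger $\phi<\pi/2$ exceeds $\alpha_p+\alpha_{p-k}+\Delta/4$. In that case $2p-k<n$, so the spectrum counted by $N_{p-k}$ contains no ones. Lemma 2 then gives $N_{p-k}(\phi)=0$.

*Part 2.* For $3\Delta/4\le\phi\le\pi-2\alpha_p+\Delta/8$, use parts 1 and 3 of Lemma 3. For $\phi<3\Delta/4$, note that the lower endpoint of $I_{p-k}$ is $\Delta$. Hence $N_{p-k}(\phi)=p-k$, while $N_{SV}\le p$.

It remains to treat $\omega+\Delta/8<\phi<\pi/2$, where $\omega=\pi-2\alpha_p$. This range is nonempty only if $p>n/2$. Then $I_p=[0,\omega]$, and (11) gives $I_{a^*}=[\theta_-(\omega),\theta_+(\omega)]$. Both $a^*$ and $n^T$ lie in $[r,n-r]$, so rounding moves the endpoints by at most $K/\sqrt{rn}\le K\Delta/k$.

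The interval $[\theta_-(\phi),\theta_+(\phi)]$ extends $I_{a^*}$ by at least $\min(w,1-w)\Delta/8$ on each side. For small $c_1$ and large $K_0$, it therefore contains all $n-p$ nontrivial angles. So $N_{SV}(\phi)=2p-n$. Since $N_{p-k}\ge2p-k-n$ always holds, the claim follows. $\square$

We use the following theorem of Fan and Pall (1957). A real symmetric matrix with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ has a compression of codimension $k$ with eigenvalues $\kappa_1\ge\kappa_2\ge\cdots$ if and only if $\lambda_i\ge\kappa_i\ge\lambda_{i+k}$ for all $i$. For $\lambda$ the spectrum of $SV$ and $\kappa$ the independent spectrum in Lemma 4, these inequalities are exactly the two conclusions of that lemma.

The subspace can be constructed explicitly, and hence measurably. Remove one dimension at a time, passing through the lists $\max(\kappa_i,\lambda_{i+j})$ for $j=0,\dots,k$, with $\kappa$ padded by zeros. In a single step from $\lambda$ to $\kappa$, first set aside the eigenvalues common to both lists. Then take the hyperplane whose unit normal has squared coordinates $\prod_i(\lambda_j-\kappa_i)/\prod_{i\ne j}(\lambda_j-\lambda_i)$ in the eigenbasis.

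**Lemma 5** *Let $E$ be an $a$-dimensional subspace chosen using $V$ and independent randomness. Suppose that its spectrum has the same law as that of a fixed $a$-dimensional subspace. Let $O$ be uniform among the orthogonal matrices that map $E$ onto a given coordinate subspace. Then $(Q,O)$ is independent of $R$, the matrix $OQ$ is uniform, and $OX$ has the law of $X$.*

*Proof* The law of $OV$ is invariant under the orthogonal maps that preserve the coordinate subspace. The orbits of this group on $p$-dimensional subspaces are classified by principal angles, that is, by the spectrum of $E$. An invariant law is determined by the law of its orbit, so $OV$ is uniform.

Given $(V,O)$, the matrix $Q$ is a uniform orthonormal basis of $V$. Hence $OQ$ is uniform. No step of the construction uses $R$, and $OX=(OQ)R$. $\square$

*Proof (of Theorem 1)* The subspace $E$ always has spectrum $\kappa$. In case of failure such a subspace exists: rotate the simulated column space onto $V$, and take the image of the first $m$ coordinates. Lemma 5 gives part 1.

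The range of $P$ is $(SV)^\perp=S^{-1}V^\perp$. The matrix $S^{-1}$ is a multiple of the matrix $S$ formed with $1-w$ in place of $w$. Both $a^*$ and $r$ are unchanged when $(p,w)$ is replaced by $(n-p,1-w)$. So Lemma 4 applies to the uniform subspace $V^\perp$.

It shows that, with probability at least $1-\delta$, the lists $1-\lambda$ and $1-\kappa$ interlace with gap $k$ after sorting. This is equivalent to the condition in step 3 of Definition 2. On that event $E\perp SV$, which proves part 2.

Let $O_1$ consist of the first $m$ rows of $O$. The error vector $e$ in (3) is $\mathcal N(0,\sigma^2I)$ and independent of $(X,O)$. Thus the pair $(OX,\ O_1X\beta^U+O_1e)$ has exactly the law $\mathcal D(m)$. It coincides with the output unless failure occurs. $\square$

*Proof (of Theorem 2)* Put $m=n-p+k$. Let $\kappa$ be the independent spectrum in Lemma 4. We choose a subspace $E$ of dimension $p-k$ with spectrum $\kappa$, as follows.

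In case 1, on the event of Lemma 4, take $E\subset SV$ by the Fan–Pall theorem. Off that event take any subspace with spectrum $\kappa$.

In case 2, let $\Pi_E$ denote the projection onto $E$. Rotate $E$, keeping $V$ fixed, so that $Q'\Pi_EQ$ and $Q'(I-P)Q$ have common eigenvectors with eigenvalues in the same order. On the event of Lemma 4 the first matrix is then at most the second.

In both cases let $O$ map $E$ onto the last $p-k$ coordinates, as in Lemma 5. Let $O_1$ consist of its first $m$ rows, so that $O_1'O_1=I-\Pi_E$. The joint law of $(Q,O)$ involves no unknown parameter.

Now let $(X_D,y_D)$ be the data of $\mathcal D(m)$, and write $X_D=Q_DR$. Draw the ass
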